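# When does repeated guidance maximize the reward? Sharp thresholds for guided diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao, Chen and Li (2025) proved that guiding a diffusion model with a reward-reweighted score improves the expected reward, at every guidance scale $w>0$ and every early-stopping level $\delta$. We determine when repetition turns this improvement into maximization. In each round the model is retrained exactly on its own guided output, and round $k$ uses the stopping level $\delta_k\asymp (k+1)^{-a}$. The iteration reaches the maximum reward on every finitely supported instance if and only if $w\le 1$ and $a>1$. Its cost-reduction counterpart, whose first round covers classifier-free guidance, has this property for no choice of $w$ and $a$. In every failing case, five points on a line suffice to drive the best outcome to extinction, although each round is an improvement. Without early stopping, the threshold $w=1$ is sharp for each individual data distribution with a density, including the standard Gaussian, and at every reward temperature.

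## 1 Introduction

Guidance steers a diffusion model by adding a term to the drift of its backward process (Dhariwal and Nichol, 2021; Ho and Salimans, 2022). The guided samples can serve as training data for a new model, which can be guided in turn:

$$
p_{\mathsf{data}}=p^{(0)}\ \xrightarrow{\text{guide, retrain}}\ p^{(1)}\ \xrightarrow{\text{guide, retrain}}\ p^{(2)}\ \longrightarrow\ \cdots
$$

This paper studies where the sequence ends up when all scores are exact.

### 1.1 Improving versus maximizing a reward

**One round.** Jiao, Chen and Li (2025) analyze two samplers. *Reward guidance* moves the score toward that of a reward-reweighted distribution and increases the expected reward. *Cost guidance* moves it away from that of a cost-reweighted distribution and decreases the expected cost. Classifier-free guidance (CFG) is a special case of the latter. The two guarantees have the same form, and neither restricts the guidance scale or the stopping level.

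**Many rounds.** Their stated goal is to improve the reward rather than to maximize it. One might still expect repeated improvement to reach the maximum. This is true of exact reweighting, $p\mapsto r^wp/\int r^w\,\mathrm dp$, which is a common idealization of guidance. We ask whether it is true of the actual samplers.

### 1.2 Main contributions

- *A complete phase diagram.* For finitely supported data and stopping levels $\delta_k\asymp(k+1)^{-a}$, the answer is as follows, at every reward temperature (Theorem 1).

| Sampler | $0\le a\le1$ | $a>1$, or no early stopping |
|---|---|---|
| Reward guidance, $w\le1$ | can fail on 3 points | always reaches the maximum |
| Reward guidance, $w>1$ | can fail on 3 points | can fail on 5 points |
| Cost guidance, any $w>0$ | can fail on 3 points | can fail on 5 points |

- *Failure for every density.* Suppose there is no early stopping. In the last two rows, every data distribution with a density admits a bounded reward on which the iteration fails. In the first row, convergence holds for all data (Theorem 2). Thus no smoothness or log-concavity assumption on the data moves the threshold.

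In all these failures, the limiting reward can be an arbitrarily small fraction of the optimum.

### 1.3 Organization

Section 2 defines the iteration, Section 3 states the results, and Section 4 discusses related work. Section 5 contains the proofs. Three auxiliary lemmas are proved in the appendices.

## 2 Background

### 2.1 Guided samplers and retraining

Fix a measurable external reward $f:\mathbb R^d\to[0,1]$, an inverse temperature $\beta>0$ and a guidance scale $w>0$. To treat both samplers together, set

$$
(r,\theta)=(e^{\beta f},\,w)\ \text{ for reward guidance},\qquad (r,\theta)=(e^{-\beta f},\,-w)\ \text{ for cost guidance}.
$$

For a distribution $p$, let $p^r\propto rp$. Let $p_{1-t}$ be the density of $\sqrt t X+\sqrt{1-t}\,N$, where $X\sim p$ and $N\sim\mathcal N(0,I_d)$ are independent. The guided backward process is

$$
\mathrm dY_t=\Big(\tfrac12Y_t+\nabla\log p_{1-t}(Y_t)+\theta\,\mathbf 1_{\{t\le1-\delta\}}\nabla\log\frac{p^r_{1-t}}{p_{1-t}}(Y_t)\Big)\frac{\mathrm dt}t+\frac{\mathrm dB_t}{\sqrt t}. \tag{1}
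$$

Jiao, Chen and Li stop at time $1-\delta$ and evaluate the posterior mean of $r$ there. This is equivalent to finishing the trajectory without guidance, as in (1), and evaluating $r(Y_1)$. If $p$ is a class-conditional law and the classifier probability is proportional to $e^{\beta f}$, then cost guidance is CFG.

Put $S=(1-\delta)/\delta\in(0,\infty]$, and let $T_Sp$ be the law of $Y_1$. We study

$$
p^{(0)}=p_{\mathsf{data}},\qquad p^{(k+1)}=T_{S_k}p^{(k)},\qquad S_k=(1-\delta_k)/\delta_k,
$$

with $f$, $\beta$ and $w$ held fixed. A *schedule of order* $a\in[0,\infty)$ is a nonincreasing sequence $\delta_k\in(0,1)$ with $\delta_k\asymp(k+1)^{-a}$. Then $S_k$ is nondecreasing and $S_k\asymp(k+1)^a$. Order $a=\infty$ means $\delta_k\equiv0$.

### 2.2 The observation process

We use the standard coordinates of stochastic localization (see Montanari, 2023). Let $m(s,z)$ be the mean of the distribution proportional to $e^{\langle x,z\rangle-s\|x\|^2/2}p(\mathrm dx)$. Define $m^r$ from $p^r$ in the same way, and let $g=m^r-m$. The substitution $s=t/(1-t)$, $Z_s=\sqrt t\,Y_t/(1-t)$ turns (1) into

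$$
\mathrm dZ_s=\big(m+\theta\,\mathbf 1_{\{s\le S\}}\,g\big)(s,Z_s)\,\mathrm ds+\mathrm dB'_s,\qquad Z_0=0, \tag{2}
$$

where $B'$ is a Brownian motion and $Y_1=\lim_{s\to\infty}Z_s/s$. Solutions are understood to have locally square-integrable drift.

Under the reference measure $\mathbb P$, let $Z_s=sX+W_s$, where $X\sim p$ and $W$ is an independent Brownian motion. Write $\mathcal F_s$ for the filtration of $Z$, and define

$$
h_s=\mathbb E[r(X)\mid\mathcal F_s],\qquad \tau_s=\int_0^s\|g(u,Z_u)\|^2\,\mathrm du,\qquad c_\theta=\frac{\theta(\theta-1)}2 .
$$

Translating an instance has no effect on the dynamics. By Brownian scaling, dilating it by a factor $\chi$ is equivalent to replacing $S$ by $\chi^2S$.

## 3 Main results

### 3.1 Intuition: the effect of one round

The following lemma is proved in Appendix A.

**Lemma 1.** *For every $p$ and $S\in(0,\infty]$,*

$$
T_Sp(\mathrm dx)=\mathbb E[L_S\mid X=x]\,p(\mathrm dx),\qquad L_S=(h_S/h_0)^\theta\,e^{-c_\theta\tau_S}, \tag{3}
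$$

*where $h_0=\int r\,\mathrm dp$ and $h_\infty=r(X)$. Moreover,*

$$
\theta\int r\,\mathrm d(T_Sp)\ \ge\ \theta\int r\,\mathrm dp. \tag{4}
$$

Inequality (4) is the guarantee of Jiao, Chen and Li (2025, Theorems 1 and 2). Formula (3) is a form of the Feynman–Kac weight of Skreta et al. (2025); see also Azangulov et al. (2025). Neither is new.

Formula (3) shows two ways in which a rare outcome $x$ can lose mass despite having the highest reward.

- If $S$ is finite, the posterior at time $S$ may still mistake $x$ for a worse outcome.
- If $c_\theta>0$, then $x$ is penalized for every fluctuation of $h$ along the paths that end at $x$.

The question is whether these losses can last forever, given that the inferior outcomes causing them are disappearing too.

### 3.2 Theoretical guarantees

**Theorem 1.** *Fix one of the two samplers, $w,\beta>0$, and a schedule of order $a\in[0,\infty]$.*

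*(a) For reward guidance with $w\le1$ and $a>1$, every finitely supported $p_{\mathsf{data}}$ and every $f$ satisfy*

$$
\int f\,\mathrm dp^{(k)}\to\max_{\operatorname{supp}p_{\mathsf{data}}}f .
$$

*(b) In every other case, let $\gamma\in(0,1)$. There are at most five points in $\mathbb R$, a reward $f$ equal to $1$ at one of them and at most $\gamma$ at the others, and a nonempty open set of positive initial weights for which*

$$
p^{(k)}(f=1)\to0 .
$$

*Three points suffice when $a\le1$.*

**Theorem 2.** *Let $\delta_k\equiv0$, and fix $w,\beta>0$.*

*(a) For reward guidance with $w\le1$, every $p_{\mathsf{data}}$ and $f$ satisfy $\int f\,\mathrm dp^{(k)}\to\operatorname{ess\,sup}f$. If $\pi_\star=p_{\mathsf{data}}(f=1)>0$, then*

$$
1-\int f\,\mathrm dp^{(k)}\le\frac{\log(1/\pi_\star)}{(1-e^{-\beta})\,wk}.
$$

*(b) Consider reward guidance with $w>1$, or cost guidance with any $w>0$. For every $p_{\mathsf{data}}$ with a Lebesgue density on $\mathbb R^d$ and every $\gamma\in(0,1)$, there is a reward $f$ with six values such that*

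$$
p_{\mathsf{data}}(f=1)>0\qquad\text{and}\qquad p^{(k)}(f=\gamma)\to1\ \text{ exponentially fast}.
$$

Three remarks explain the scope of these results.

- *Small steps do not restore convergence.* The failures occur for arbitrarily small $\beta$, and for $w$ arbitrarily close to the threshold.
- *The best outcome is never missing.* It has positive mass in every round. On the same instances, reward guidance with $w=1$ and $\delta=0$ converges to it at a geometric rate.
- *The negative results are worst-case statements.* The examples depend on $w$ and $\beta$, and the best outcome starts with a small mass that we do not quantify. We make no claim about typical rewards, learned scores or deterministic samplers.

## 4 Other related work

**Iterated reweighting.** Reward guidance with $w=1$ and $\delta=0$ gives the update of reward-weighted regression, whose global convergence was proved by Štrupl et al. (2022). Our positive results adapt the multiplicative comparison used in that setting. Related convergence statements appear in Ferbach et al. (2024) for curated retraining and in Zhu et al. (2026) for iterated tilting.

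**Guidance as an optimization step.** Frans et al. (2025) treat guidance as policy improvement by identifying its output with a power tilt. Bradley and Nakkiran (2024) and Chidambaram et al. (2024) show that the two distributions differ in general. Zheng et al. (2025) repeatedly train a reward-based guidance direction into the model, with an update different from ours. Guo et al. (2024) prove that gradient guidance with iterative fine-tuning reaches the global optimum for concave objectives and linear score models. The one-round guarantee for CFG is due to Li and Jiao (2025) and Azangulov et al. (2025).

**Other sources of failure.** Dandapanthula and Boffi (2026) trace failures of mode selection to plug-in approximations of the guidance term. Khelifa et al. (2026) study the smoothing that accumulates when a model is retrained on truncated, noisy samples. Neither effect is present here, since the guidance is exact and the samples are fully denoised.

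## 5 Analysis

### 5.1 Preliminaries

For $\Delta\in\mathbb R$, define

$$
H_\Delta(z)=\log\frac{1+e^{z+\Delta}}{1+e^z},\qquad I(\Delta)=\int_{\mathbb R}H_\Delta'(z)^2\,\mathrm dz .
$$

We have $H'_\Delta(z)=\int_0^\Delta\varphi(z+u)\,\mathrm du$, where $\varphi$ is the logistic density and $\int\varphi^2=1/6$. Hence $I(\Delta)\le\Delta^2/6$, and $I(\Delta)/\Delta^2\to1/6$ as $\Delta\to0$.

Suppose $p$ is carried by finitely many disjoint bounded sets $A_i$, with $r=r_i$ on $A_i$. Let $\pi_i(s)$ be the posterior probability of $A_i$, and let $m_i(s)$ be the posterior mean within $A_i$. Then

$$
h=\sum_i\pi_ir_i,\qquad g=\sum_i\pi_i\,(r_i/h-1)\,m_i .
$$

Both expressions are Lipschitz in $\pi$. For two indices $i,i'$, put $\xi=\log(\pi_{i'}/\pi_i)$ and $\Delta=\log(r_{i'}/r_i)$. Comparing with the case $\pi_i+\pi_{i'}=1$ gives

$$
\begin{aligned}
\log(h/r_i)&=H_\Delta(\xi)+O(1-\pi_i-\pi_{i'}),\\
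g&=H'_\Delta(\xi)\,(m_{i'}-m_i)+O(1-\pi_i-\pi_{i'}).
\end{aligned} \tag{5}
$$

We write $\mathbb P_j=\mathbb P(\,\cdot\mid X\in A_j)$. By (3), one round multiplies the mass of $A_j$ by $F_j=\mathbb E_j[L_S]$.

The next lemma, proved in Appendix B, measures the penalty for one switch of the posterior between two sets.

**Lemma 2.** *Let $c_\theta>0$. For $\kappa>0$ and $\Delta\in\mathbb R$, there is a bounded nondecreasing solution $v=v_{\kappa,\Delta}$ of*

$$
v''+\kappa v'=2c_\theta (H'_\Delta)^2v,\qquad v(-\infty)=1,
$$

*which is continuous in $(\kappa,\Delta)$ for the supremum norm. The function $D(\kappa,\Delta)=\log v_{\kappa,\Delta}(+\infty)$ is even in $\Delta$ and satisfies*

$$
\log\Big(1+\frac{2c_\theta I(\Delta)}\kappa\Big)\le D(\kappa,\Delta)\le\frac{2c_\theta I(\Delta)}\kappa, \tag{6}
$$

$$
0\le\partial_\Delta D(1,\Delta)<w\qquad(\Delta\ge0). \tag{7}
$$

### 5.2 Proof of Theorems 1(a) and 2(a)

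Here $c_\theta\le0$, so $L_S\ge(h_S/h_0)^w$. By (4), $\bar r_k=\int r\,\mathrm dp^{(k)}$ increases to a limit $\bar r_\infty$.

**No early stopping.** Iterating (3) gives $p^{(k)}\ge(r/\bar r_k)^{wk}p^{(0)}$. Integration yields

$$
\bar r_k\ge\Big(\int r^{wk}\,\mathrm dp^{(0)}\Big)^{1/(wk)}\longrightarrow\operatorname{ess\,sup}r .
$$

Since $p^{(k)}\ll p^{(0)}$, convergence follows. For the rate, use $(1-e^{-\beta})(1-f)\le1-e^{-\beta}r$ and $e^{-\beta}\bar r_k\ge\pi_\star^{1/(wk)}\ge1-\log(1/\pi_\star)/(wk)$.

**Order $1<a<\infty$.** Let the atom $x_j$ maximize $f$. Every round has $F_j\ge e^{-w\beta}$, so $\log(1/p_j^{(k)})=O(k)=o(S_k)$. Under $\mathbb P_j$, for $i\ne j$,

$$
\frac{\pi_i(S_k)}{\pi_j(S_k)}=\frac{p_i^{(k)}}{p_j^{(k)}}\exp\Big(\langle x_i-x_j,W_{S_k}\rangle-\frac{S_k}2\|x_i-x_j\|^2\Big)\to0
$$

in probability. Therefore $\liminf_kF_j\ge(r_j/\bar r_\infty)^w$. Masses are bounded by one, which forces $\bar r_\infty=r_j$. ∎

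### 5.3 Proof of Theorem 1(b) for $a\le1$

Take the points $0,1,2$, with external rewards $\gamma$, $\gamma-\varepsilon/\beta$ and $1$, where $\varepsilon>0$ is small. Let $p_0,p_1,p_2$ be their current masses. Put $y_i=p_i/p_0$ and

$$
R_i(s)=\pi_i(s)/\pi_0(s)=y_i\,e^{iZ_s-i^2s/2},\qquad\text{so that}\qquad \mathbb E_jR_i(s)=y_i\,e^{ijs}.
$$

Constants below may depend on $\theta,\beta,\varepsilon$. Note that $|g|\le2$, so $\tau_S\le4S$.

**Step 1: the case $a=0$.** Here the $S_k$ stay in a compact subset of $(0,\infty)$. We have

$$
h/r_0-1=(r_1/r_0-1)R_1+O(R_1^2+R_2),\qquad g^2=O(R_1^2+R_2).
$$

Consider the region $p_1\le\eta$, $p_2\le\eta p_1$. There $\mathbb E_j[R_1^2+R_2]=O(\eta p_1)$ uniformly on $[0,S]$, and Taylor expansion of (3) gives

$$
F_j=1-b_1p_1(e^{jS}-1)+O(\eta p_1)\quad(j=1,2),\qquad b_1=-\theta(r_1/r_0-1)>0 .
$$

For small $\eta$, this implies $F_2\le F_1\le1-cp_1$ with $c>0$. The region is therefore invariant, and both $p_1$ and $p_2$ tend to zero.

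**Step 2: one-round bounds for general $S$.** Let $\xi=\log R_1$ and $H=H_{\log(r_1/r_0)}$. Then $|H|,|H'|\le C\min(1,e^\xi)$ and $\theta H(+\infty)=-w\varepsilon$. The errors in (5) are $O(\min(1,R_2))$.

Under $\mathbb P_j$ with $j\in\{1,2\}$, the process $\xi$ is a Brownian motion with drift $j-\frac12$. Its Green function is at most $2$. Thus, from any starting point,

$$
\mathbb E_j\int_0^\infty H'(\xi_s)^2\,\mathrm ds\le\varepsilon^2/3. \tag{8}
$$

Jensen's inequality $\log F_1\ge\mathbb E_1\log L_S$, together with (5) and (8), gives

$$
\log F_1\ge-C\min(1,y_1e^S)-Cy_2e^{2S}. \tag{9}
$$

Also $-c_\theta\le1/8$, so $L_S\le Ce^{S/2}$.

We claim that for small $\varepsilon$, then small $\eta$, and all sufficiently large $S$,

$$
e^{-5S/4}\le y_1\le\eta,\quad y_2\le e^{-6S}\qquad\Longrightarrow\qquad F_2\le e^{-w\varepsilon/2}. \tag{10}
$$

By Doob's inequality, $\mathbb P_2(\sup_{s\le S}R_2>e^{-S})\le y_2e^{5S}\le e^{-S}$. This event contributes $O(e^{-S/2})$ to $F_2$. On its complement, (5) gives, as $S\to\infty$,

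$$
L_S\le(1+o(1))\,e^{C\eta}\,e^{\theta H(\xi_S)}\exp\Big(|c_\theta|\int_0^\infty H'(\xi_s)^2\,\mathrm ds\Big).
$$

Moreover, $\xi_S\ge S/4+W_S\to\infty$ in probability.

Khasminskii's lemma states that if $V\ge0$ and $\mathbb E\int_0^\infty V(\xi_s)\,\mathrm ds\le q<1$ from every starting point, then $\mathbb E\exp\int_0^\infty V(\xi_s)\,\mathrm ds\le(1-q)^{-1}$. Combining it with (8) and Cauchy–Schwarz, we obtain

$$
F_2\le e^{C\eta-w\varepsilon}\big(1-2|c_\theta|\varepsilon^2/3\big)^{-1/2}+o(1).
$$

This proves (10).

**Step 3: the case $0<a\le1$.** After shrinking the configuration, we may assume that $S_k\le w\varepsilon(k+1)/14$ for all $k$. Choose $p_1^{(0)}\in(\eta/8,\eta/4)$ and a small $\nu>0$. We show by induction that

$$
p_2^{(k)}\le\nu\,e^{-w\varepsilon(k+1)/2}. \tag{11}
$$

Suppose (11) holds up to round $k$, and let $n\le k$. By (4), $p_1^{(n)}\le p_1^{(0)}+Cp_2^{(n)}$. For small $\nu$, round $n$ therefore has $p_0\ge1/2$, $y_1\le\eta$ and $y_2\le e^{-6S_n}$. Now (9) gives

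$$
1/p_1^{(n+1)}\le\big(1/p_1^{(n)}+Ce^{S_n}\big)\exp\big(Cp_2^{(n)}e^{2S_n}\big).
$$

By (11) and the bound on $S_n$, the last exponents are dominated by a convergent geometric series. Hence

$$
1/p_1^{(k)}\le C'(k+1)\,e^{S_k},
$$

where $C'$ does not depend on $p_2^{(0)}$.

Since $S_k/\log k\to\infty$, there is a $k_1$, also independent of $p_2^{(0)}$, such that (10) applies whenever $k\ge k_1$. It then gives (11) for round $k+1$. For rounds $k\le k_1$, the bound $F_2\le Ce^{S/2}$ ensures (11) once $p_2^{(0)}$ is small enough. ∎

### 5.4 Decay rates of rare outcomes

From now on $c_\theta>0$. This covers reward guidance with $w>1$ and cost guidance with $w>0$.

Fix finitely many distinct points $x_i$, rewards $f_i$, and a distinguished index $o$. If the masses are about $e^{-K\lambda_i}$ and $X=x_j$, the posterior at time $2K\sigma$ concentrates on the index that minimizes

$$
\Gamma_i(\sigma)=\lambda_i+\sigma\|x_i-x_j\|^2 .
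$$

Call $\lambda$ *regular* if the following two conditions hold.

- We have $\lambda_o<\lambda_i$ for all $i\ne o$.
- For each $j$, the minimizer is unique except at finitely many $\sigma>0$, where there are exactly two.

The successive minimizers $o=i_0,i_1,\dots,i_n=j$ form the *route* to $j$. Regularity and the routes are unchanged by small perturbations of $\lambda$. Along the route to $j$, define

$$
\kappa_l=\frac{\|x_{i_{l-1}}-x_j\|^2-\|x_{i_l}-x_j\|^2}{\|x_{i_l}-x_{i_{l-1}}\|^2}>0 .
$$

Call a regular vector $\Lambda$ *self-sustaining* if, along its own routes,

$$
\Lambda_j=w\beta(f_o-f_j)+\sum_{l=1}^nD\big(\kappa_l,\ \beta(f_{i_l}-f_{i_{l-1}})\big)\qquad\text{for every }j. \tag{12}
$$

In particular, $\Lambda_o=0$ and all other coordinates are positive.

**Lemma 3.** *Let $\Lambda$ be self-sustaining. For every sufficiently small $\eta>0$, there is a $K_0$ with the following property. Suppose that $p$ is carried by sets $A_i\subset B(x_i,1/K_0)$ on which $f=f_i$, and write $\ell(p)=(-\log p(A_i))_i$. If $K\ge K_0$ and $K_0K\le S\le\infty$, then*

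$$
\|\ell(p)-K\Lambda\|_\infty\le K\eta\qquad\Longrightarrow\qquad\|\ell(T_Sp)-\ell(p)-\Lambda\|_\infty\le\eta/2 .
$$

*Proof.* Take $\eta$ so small that all vectors within $\eta$ of $\Lambda$ are regular and have the same routes. By compactness, it suffices to consider a sequence of instances with $K\to\infty$, $S/K\to\infty$, radii $\rho\to0$, and $\ell(p)/K\to\lambda$, where $\|\lambda-\Lambda\|_\infty\le\eta$. We must show that $F_j\to e^{-\Lambda_j}$ for each $j$. We work under $\mathbb P_j$.

**Step 1: only two sets matter at a time.** The posterior probabilities are proportional to

$$
V_i(s)=\int_{A_i}e^{\langle y-X,W_s\rangle-s\|y-X\|^2/2}\,p(\mathrm dy).
$$

Hence $K^{-1}\log V_i(2K\sigma)\to-\Gamma_i(\sigma)$ in probability, uniformly for bounded $\sigma$.

Let $\sigma_1<\dots<\sigma_n$ be the switching points of the route. Choose $0=u_0<\sigma_1<u_1<\dots<\sigma_n<u_n$ and put $s_l=2Ku_l$. For some $c>0$, the following statements hold with probability tending to one.

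- Throughout $[s_{l-1},s_l]$, the indices other than $i_{l-1},i_l$ have total posterior probability at most $e^{-cK}$.
- At time $s_l$, the index $i_l$ has posterior probability at least $1-e^{-cK}$.

Set $\xi_l=\log(V_{i_l}/V_{i_{l-1}})$ and $\Delta_l=\log(r_{i_l}/r_{i_{l-1}})$. In the filtration $\mathcal G_s$ generated by $X$ and $W$, Itô's formula gives

$$
\mathrm d\xi_l=\langle m_{i_l}-m_{i_{l-1}},\mathrm dW\rangle+\tfrac12\big(\|m_{i_{l-1}}-X\|^2-\|m_{i_l}-X\|^2\big)\,\mathrm ds. \tag{13}
$$

By (5), on the event above,

$$
\tau_{s_n}=\sum_{l=1}^nN_l+O(Ke^{-cK}),\qquad N_l=\int_{s_{l-1}}^{s_l}H'_{\Delta_l}(\xi_l)^2\,\mathrm d\langle\xi_l\rangle .
$$

**Step 2: the penalty for one switch.** Each $m_i$ lies within $\rho$ of $x_i$, and $X$ lies within $\rho$ of $x_j$. So the drift in (13) equals $\frac12\tilde\kappa\,\mathrm d\langle\xi_l\rangle$, where $|\tilde\kappa-\kappa_l|\le C\rho$. Let $v_\pm=v_{\kappa_l\pm C\rho,\Delta_l}$. Since $v_\pm'\ge0$, Itô's formula shows that

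$$
v_\pm(\xi_l(s))\exp\Big(-c_\theta\int_{s_{l-1}}^sH'_{\Delta_l}(\xi_l)^2\,\mathrm d\langle\xi_l\rangle\Big)
$$

is a bounded supermartingale for $v_+$ and a bounded submartingale for $v_-$.

By Step 1, $\xi_l(s_{l-1})\to-\infty$ and $\xi_l(s_l)\to+\infty$ in probability. By Lemma 2, $v_\pm\to v_{\kappa_l,\Delta_l}$ uniformly. The two martingale inequalities therefore give

$$
\mathbb E_j\big[e^{-c_\theta N_l}\mid\mathcal G_{s_{l-1}}\big]\to e^{-D(\kappa_l,\Delta_l)}\quad\text{in }L^1 .
$$

Conditioning successively from $l=n$ down to $l=1$, we obtain

$$
\mathbb E_je^{-c_\theta\tau_{s_n}}\to\exp\Big(-\sum_lD(\kappa_l,\Delta_l)\Big).
$$

**Step 3: the remaining time is negligible.** Under $\mathbb P$, the martingale $h$ satisfies $\mathrm d\langle h\rangle=h^2\,\mathrm d\tau$ (Appendix A). Thus

$$
\mathbb E[\tau_\infty-\tau_s\mid\mathcal F_s]\le C\operatorname{Var}(r(X)\mid\mathcal F_s)\le C(1-\pi_j(s)).
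$$

Passing to $\mathbb P_j$ costs at most a factor $1/\pi_j(s)$. Since $\pi_j(s_n)\to1$, we get $\tau_\infty-\tau_{s_n}\to0$ in probability.

The odds $(1-\pi_j)/\pi_j$ form a nonnegative $\mathbb P_j$-martingale, and $S\ge s_n$ eventually. Hence $\pi_j(S)\to1$ and $h_S\to r_j$ in probability. Finally, $h_0\to r_o$ and $L_S$ is uniformly bounded. Equations (3) and (12) now give $F_j\to e^{-\Lambda_j}$. ∎

### 5.5 Proof of Theorem 1(b) for $a>1$

We construct a self-sustaining vector for which $o$ is suboptimal. The idea is to give two inferior outcomes different rewards but almost equal decay rates, and to place the best outcome almost midway between them. On paths that end at the best outcome, the posterior then wavers between the two for a long time. This produces a small $\kappa$ and hence a large penalty.

**Step 1: the configuration.** Let $o=3$, and take the following points, with $\alpha$ and $\zeta$ to be chosen.

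| $j$ | $x_j$ | $f_j$ | Intended route |
|---|---|---|---|
| $3$ | $3$ | $\gamma$ | $3$ |
| $2$ | $2$ | $\gamma-\varepsilon/\beta$ | $3,2$ |
| $1$ | $1$ | $\gamma-2\varepsilon/\beta$ | $3,2,1$ |
| $-1$ | $-1-\zeta$ | $\gamma-\alpha/\beta$ | $3,-1$ |
| $0$ | $0$ | $1$ | $3,2,-1,1,0$ |

Write $G(\Delta)=w\Delta+D(1,\Delta)$ and $M=\beta(1-\gamma)$. By (7), $w\le G'<2w$ on $[0,\infty)$. Define $\Lambda$ by (12) along the intended routes:

$$
\Lambda_3=0,\qquad\Lambda_2=G(\varepsilon),\qquad\Lambda_1=2w\varepsilon+D(3,\varepsilon)+D(1,\varepsilon),\qquad\Lambda_{-1}=G(\alpha),
$$

$$
\Lambda_0=-wM+D(5,\varepsilon)+D\Big(\frac{1-\zeta}{3+\zeta},\alpha-\varepsilon\Big)+D\Big(\frac\zeta{2+\zeta},2\varepsilon-\alpha\Big)+D(1,M+2\varepsilon).
$$

**Step 2: different rewards with nearly equal rates.** For fixed $\kappa$, (6) gives $D(\kappa,\Delta)=(1+o(1))\,c_\theta\Delta^2/(3\kappa)$ as $\Delta\to0$. Therefore

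$$
G(2\varepsilon)-\Lambda_1=\big(\tfrac89c_\theta+o(1)\big)\varepsilon^2 .
$$

For $\zeta\in[0,\varepsilon^2]$, define $\alpha=\alpha(\zeta)$ by

$$
G(\alpha)=\Lambda_1-w\varepsilon(2\zeta+\zeta^2). \tag{14}
$$

Then $\alpha$ is continuous in $\zeta$. The bounds on $G'$ give constants $c_1,c_2>0$ such that, for small $\varepsilon$ and all these $\zeta$,

$$
c_1\varepsilon^2\le2\varepsilon-\alpha\le c_2\varepsilon^2. \tag{15}
$$

**Step 3: making the best outcome decay.** First take $\zeta=\varepsilon^2$. By (6) and (15), the first three $D$-terms in $\Lambda_0$ are $O(\varepsilon^2)$. Hence $\Lambda_0\to-wM+D(1,M)$ as $\varepsilon\to0$, and this limit is negative by (7).

Next fix a small $\varepsilon$ and let $\zeta\downarrow0$. The lower bounds in (6) and (15) give $\Lambda_0\to+\infty$. By continuity, we can choose $\zeta\in(0,\varepsilon^2)$ with $\Lambda_0=4w\varepsilon$.

**Step 4: verifying the routes.** Routes do not change when $\Lambda$ is multiplied by a positive constant. As $\varepsilon\to0$,

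$$
(\Lambda_3,\Lambda_2,\Lambda_1,\Lambda_{-1},\Lambda_0)/(w\varepsilon)\to(0,1,2,2,4).
$$

The route to $3$ is trivial. For the other targets, the limiting lines are as follows.

| Target | $\Gamma_3$ | $\Gamma_2$ | $\Gamma_1$ | $\Gamma_{-1}$ | $\Gamma_0$ | Switching points |
|---|---|---|---|---|---|---|
| $2$ | $\sigma$ | $1$ | $2+\sigma$ | $2+9\sigma$ | $4+4\sigma$ | $1$ |
| $1$ | $4\sigma$ | $1+\sigma$ | $2$ | $2+4\sigma$ | $4+\sigma$ | $1/3,\ 1$ |
| $-1$ | $16\sigma$ | $1+9\sigma$ | $2+4\sigma$ | $2$ | $4+\sigma$ | $1/8$ |
| $0$ | $9\sigma$ | $1+4\sigma$ | $2+\sigma$ | $2+\sigma$ | $4$ | $1/5,\ 1/3,\ 2$ |

In the first three rows, the lower envelope follows the intended route and exactly two lines meet at each switch. This persists for small $\varepsilon$.

In the last row, the only degeneracy is that $\Gamma_1$ and $\Gamma_{-1}$ coincide in the limit, where they form the envelope on $[1/3,2]$. Before the limit, (14) gives exactly

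$$
\Gamma_1(\sigma)-\Gamma_{-1}(\sigma)=(2\zeta+\zeta^2)(1-\sigma).
$$

So these two lines cross only at $\sigma=1$, and the route is $3,2,-1,1,0$. Thus $\Lambda$ is self-sustaining for all sufficiently small $\varepsilon$.

**Step 5: iteration.** Take $\eta\le w\varepsilon/2$ and $K_0$ from Lemma 3. For large $K$, let

$$
q_j=e^{-K\Lambda_j}\quad(j\ne3),\qquad q_3=1-\sum_{j\ne3}q_j. \tag{16}
$$

All weight vectors near $q$ satisfy $\|\ell-K\Lambda\|_\infty<K\eta$. Dilate the configuration so that $S_k\ge K_0(K+k)$ for every $k$, which is possible because $a>1$. Induction with Lemma 3 gives

$$
\|\ell(p^{(k)})-(K+k)\Lambda\|_\infty\le(K+k)\eta .
$$

Since $\Lambda_j>\eta$ for $j\ne3$, every outcome other than $x_3$ loses its mass exponentially fast. This includes the best outcome $x_0$. ∎

### 5.6 Proof of Theorem 2(b)

Here $S=\infty$. We write $T$, or $T^f$ to display the reward. We need the following stability estimate, proved in Appendix C.

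**Lemma 4.** *If $c_\theta>0$, there is a constant $C=C(\theta,\beta)$ such that*

$$
\mathsf{TV}(T^fp,\,T^{\tilde f}\tilde p)\le C\big(\mathsf{TV}(p,\tilde p)+p(f\ne\tilde f)\big)^{1/2}.
$$

**Step 1: placing the configuration.** Put the five points of Section 5.5 on a coordinate axis, with $15\varepsilon<\beta\gamma$. Take $\eta$ and $K_0$ as before, with $K_0$ large enough that the balls $B_i=B(x_i,1/K_0)$ are disjoint.

The set where the density of $p_{\mathsf{data}}$ is positive has a Lebesgue density point. In a sufficiently small copy of the configuration centered there, every ball has positive mass. Since $T$ commutes with translations and dilations, we may assume that $\mu=\min_ip_{\mathsf{data}}(B_i)>0$.

We will set $f=f_i$ on suitable sets $A_i\subset B_i$, and $f=0$ elsewhere. For any $p$, let $b(p)$ be its mass outside $\bigcup_iA_i$, and let $p'$ be its conditional law on $\bigcup_iA_i$. Since $r=1$ outside this union, (3) gives

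$$
b(Tp)\le\Big(\int r\,\mathrm dp\Big)^{-\theta}b(p). \tag{17}
$$

**Step 2: a small outside mass is harmless.** Put $\bar\lambda=5w\varepsilon\ge\max_j\Lambda_j+\eta$. Call $p$ *$K$-good* if

$$
\|\ell(p')-K\Lambda\|_\infty\le K\eta\qquad\text{and}\qquad b(p)\le e^{-3K\bar\lambda}.
$$

We claim that if $K$ is large and $p$ is $K$-good, then $Tp$ is $(K+1)$-good. The threshold for $K$ does not depend on the sets $A_i$.

Lemma 3 gives $\|\ell(Tp')-(K+1)\Lambda\|_\infty\le(K+\frac12)\eta$. In particular, $Tp'(A_i)\ge e^{-(K+1)\bar\lambda}$ for each $i$. Lemma 4 gives $\mathsf{TV}(Tp,Tp')\le Ce^{-3K\bar\lambda/2}$. Hence $\ell((Tp)')-\ell(Tp')\to0$ uniformly as $K\to\infty$, which proves the first condition.

For the second, $p(A_3)\to1$ uniformly as $K\to\infty$. So the factor in (17) tends to $e^{-w\beta\gamma}<e^{-3\bar\lambda}$. This proves the claim.

Fix such a $K$ and the vector $q$ of (16). It remains to choose the $A_i$ so that some iterate is $K$-good.

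**Step 3: steering the data into the trap.** Let $u$ range over the probability simplex on the five indices. Since $p_{\mathsf{data}}$ has a density, there are sets $A_i(u_i)\subset B_i$, increasing in $u_i$, of mass $\mu u_i$. Let $f_u$ and $p_u^{(k)}$ be the corresponding reward and iterates.

The union of these sets has mass $\mu$, and $f_u\ge\gamma/2$ on it. Therefore the factor in (17) is initially at most some $\vartheta<1$ that does not depend on $u$. By (4), it stays at most $\vartheta$ in all later rounds. Choose $k_0$ with $\vartheta^{k_0}\le e^{-3K\bar\lambda}$, and define

$$
Q(u)=\Big((p_u^{(k_0)})'\big(A_i(u_i)\big)\Big)_i .
$$

The map $Q$ is continuous. Indeed, as $\tilde u\to u$, we have $p_{\mathsf{data}}(f_u\ne f_{\tilde u})\to0$, and the same holds for each $p_u^{(k)}\ll p_{\mathsf{data}}$. Lemma 4 and induction on $k$ then give $\mathsf{TV}(p_u^{(k)},p_{\tilde u}^{(k)})\to0$.

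Moreover, $u_i=0$ implies $Q_i(u)=0$, so $Q$ maps each face of the simplex into itself. The straight-line homotopy from $Q$ to the identity preserves the boundary. Thus $Q$ has degree one and is onto.

Choose $u$ with $Q(u)=q$. Every $u_i$ is positive, so $p_{\mathsf{data}}(f_u=1)>0$. The distribution $p_u^{(k_0)}$ is $K$-good. By Step 2, $p_u^{(k_0+k)}$ is $(K+k)$-good for all $k$. Hence the mass of $A_3=\{f_u=\gamma\}$ tends to one exponentially fast. ∎

## 6 Conclusion

One round of guidance is an improvement at every scale and every stopping level. Repetition is guaranteed to reach the optimum in a much smaller range: the sampler must be reward guidance with $w\le1$, and a polynomial stopping schedule must vanish faster than $1/k$. In particular, reward guidance and cost guidance have matching one-round guarantees but different long-run guarantees. We leave open how often such traps arise for natural rewards, and whether fewer than five outcomes can form one without early stopping.

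## Appendix A. Proof of Lemma 1

On $\mathcal F_s$, the law of $Z$ has density $U_s=\int e^{\langle x,Z_s\rangle-s\|x\|^2/2}p(\mathrm dx)$ with respect to Wiener measure. Under Wiener measure, $U$ is a positive continuous martingale with $\mathrm dU=U\langle m,\mathrm dZ\rangle$. By Girsanov's theorem, $\widetilde W=Z-\int m\,\mathrm ds$ is a $\mathbb P$-Brownian motion.

Define $U^r$ from $p^r$ in the same way. Then $h=h_0U^r/U$, and Itô's formula gives $\mathrm dh=h\langle g,\mathrm d\widetilde W\rangle$. Consequently,

$$
L_s=\exp\Big(\theta\int_0^s\langle g,\mathrm d\widetilde W\rangle-\frac{\theta^2}2\tau_s\Big).
$$

Since $h$ is bounded above and away from zero, $\tau_\infty<\infty$ almost surely. Since $Z_s/s\to X$, we have $h_\infty=r(X)$.

The local martingale $L$ is uniformly integrable. If $c_\theta\ge0$, it is bounded. If $0<\theta<1$, we use an entropy bound as in Azangulov et al. (2025). Stop $L$ when $\tau$ reaches $n$, and let $\mathbb Q_n$ be the resulting measure. Under $\mathbb Q_n$, the stopped process $h$ has drift $\theta h\,\mathrm d\tau$, so

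$$
\theta\,(\inf r)\,\mathbb E_{\mathbb Q_n}[\tau_\infty\wedge n]\le\sup r .
$$

Thus $\mathsf{KL}(\mathbb Q_n\,\|\,\mathbb P)=\frac{\theta^2}2\mathbb E_{\mathbb Q_n}[\tau_\infty\wedge n]$ is bounded in $n$, which gives uniform integrability.

Under $\mathbb Q=L_S\cdot\mathbb P$, the process $Z$ solves (2). Solutions with locally square-integrable drift are unique in law (Karatzas and Shreve, 1991, Proposition 5.3.10). Since $\mathbb Q\ll\mathbb P$, we still have $Z_s/s\to X$, which proves (3). Finally, $\theta h$ is a bounded $\mathbb Q$-submartingale, which proves (4). ∎

## Appendix B. Proof of Lemma 2

Consider the Volterra equation

$$
v(z)=1+\frac{2c_\theta}\kappa\int_{-\infty}^z\big(1-e^{-\kappa(z-u)}\big)H'_\Delta(u)^2\,v(u)\,\mathrm du. \tag{18}
$$

The $n$-th term of its Neumann series is nonnegative and at most $(2c_\theta I(\Delta)/\kappa)^n/n!$. So (18) has a unique bounded solution, and $1\le v\le e^{2c_\theta I(\Delta)/\kappa}$. Each term is continuous in $(\kappa,\Delta)$ for the supremum norm, and hence so is $v$.

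Differentiating (18) gives $v'\ge0$ and the stated differential equation. Letting $z\to\infty$ and using $v\ge1$ gives the lower bound in (6). Evenness in $\Delta$ holds because $(H'_{-\Delta})^2$ is a translate of $(H'_\Delta)^2$.

For $\kappa=1$ and $\Delta\ne0$, put $y=e^z$ and $\Phi_\theta(y)=(1+e^\Delta y)^\theta(1+y)^{1-\theta}$. Both $\Phi_\theta$ and $\Phi_{1-\theta}$ satisfy $y^2\Phi''=2c_\theta H'_\Delta(z)^2\Phi$. It follows that

$$
v=\frac{\Phi_\theta(y)-\Phi_{1-\theta}(y)}{(2\theta-1)(e^\Delta-1)\,y}
$$

is a bounded solution of the differential equation, with $v\to1$ and $v'\to0$ as $z\to-\infty$. Integrating twice shows that it solves (18). With $A=|\theta-\frac12|>\frac12$, we obtain

$$
D(1,\Delta)=\log\frac{\sinh(A\Delta)}{2A\sinh(\Delta/2)} .
$$

For $\Delta>0$, its second derivative is $\frac1{4\sinh^2(\Delta/2)}-\frac{A^2}{\sinh^2(A\Delta)}$. This is positive because $\sinh(A\Delta)/A$ increases in $A$. The first derivative therefore increases strictly from $0$ to $A-\frac12\le w$, which proves (7). ∎

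## Appendix C. Proof of Lemma 4

The measures $p$ and $\tilde p$ share the component $(p\wedge\tilde p)|_{\{f=\tilde f\}}$, whose mass is at least $1-\mathsf{TV}(p,\tilde p)-p(f\ne\tilde f)$. By the triangle inequality, it suffices to show that, for a single reward and $0<\epsilon\le1/4$,

$$
p=(1-\epsilon)p^\circ+\epsilon\nu\qquad\Longrightarrow\qquad\mathsf{TV}(Tp,Tp^\circ)\le C\sqrt\epsilon .
$$

Work under the reference measure $\mathbb P^\circ$ of $p^\circ$. Let $O_s$ be the posterior odds of the component $\nu$, computed with the prior $p$. Let $O^r_s$ be $O_s$ times the posterior mean of $r$ within that component. Both are constant multiples of likelihood ratios, and hence nonnegative continuous $\mathbb P^\circ$-martingales. Moreover, $O_0\le2\epsilon$, $O^r\le CO$, and

$$
\log h-\log h^\circ=\log(1+O^r/h^\circ)-\log(1+O).
$$

The process $O$ reaches $\sqrt\epsilon$ with probability at most $2\sqrt\epsilon$. Up to that time, the quadratic variation of the right-hand side is at most $C(\langle O\rangle+\langle O^r\rangle+\epsilon\langle h^\circ\rangle)$, which has expectation $O(\epsilon)$.

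Now $\tau=\langle\log h\rangle$ and $\tau^\circ=\langle\log h^\circ\rangle$, so

$$
\big|\sqrt{\tau_\infty}-\sqrt{\tau^\circ_\infty}\big|\le\langle\log h-\log h^\circ\rangle_\infty^{1/2}.
$$

The function $u\mapsto e^{-c_\theta u^2}$ is bounded and Lipschitz. Therefore $\mathbb E^\circ|e^{-c_\theta\tau_\infty}-e^{-c_\theta\tau_\infty^\circ}|\le C\sqrt\epsilon$.

Finally, $Tp(A)=\mathbb E[\mathbf 1_A(X)(r(X)/h_0)^\theta e^{-c_\theta\tau_\infty}]$ has a bounded integrand. Replacing $\mathbb P$ by $\mathbb P^\circ$ and $h_0$ by $h_0^\circ$ changes it by $O(\epsilon)$, uniformly in $A$. ∎
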